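# THE LOGARITHMIC ENDPOINT OF LABEL-DRIVEN DIFFUSION: CONSISTENCY AT EVERY KERNEL SCALE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask what Supervised Diffusion Maps (SDM) learn when the kernel scale is fixed and the interpolated kernel $\mathbf P^{1-t}\mathbf D^t$ approaches the label kernel $\mathbf P$. Although $\mathbf P$ contains no information about the test sample, the limit $t\to0$ defines a nontrivial prediction rule, built from the matrix logarithm of the data kernel $\mathbf D$. For the affinities $\exp(-|x-x'|^\alpha/\epsilon)$ with $\alpha<2$, this rule interpolates the training labels, and we characterize the data distributions for which it is consistent. They include all densities on compact manifolds of unknown dimension, at every scale $\epsilon$. Under standard regularity assumptions, its excess risk is $\Theta(1/\log^2n)$, which improves on the $1/\log n$ of the Hilbert kernel estimate. For the Gaussian affinity and data with a density in $\mathbb R^d$, consistency holds if and only if $1/(n^{1/d}\log n)\ll t\ll1$, and tuning $t$ alone attains the minimax rate for Hölder exponents below one. Finally, we identify the limit of the SDM embedding in classification.

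## 1 INTRODUCTION

Kernel methods for manifold learning depend on a scale parameter. Their consistency theory usually requires this scale to shrink as the sample grows, since an average over a fixed neighborhood remains biased.

Mendelman & Talmon (2025) introduced SDM, which embeds a test sample using $\mathbf\Gamma(t)=\mathbf P^{1-t}\mathbf D^t$. They present $t$ as a weight that balances the labels against the data. Two features of their experiments suggest that it has another role. First, the kernel scale is chosen for numerical stability and is not tuned for accuracy. Second, in their toy problem, the embedding is uninformative at $t=0$, yet it is best at $t=0.02$.

This raises a question: *at an arbitrary fixed scale, does sending $t$ to zero make SDM consistent, and how small may $t$ be?* We show that the answer depends on the smoothness of the affinity. For rough affinities, $t$ may be arbitrarily small, whereas the Gaussian affinity has a sharp threshold.

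Our main contributions are:

- **A Logarithmic Prediction Rule**: An interpolating rule that needs neither a tuned scale nor the intrinsic dimension, with an exact consistency criterion and a sharp rate (Theorems 1 and 2).
- **A Sharp Window for the Gaussian Affinity**: A necessary and sufficient condition on $t$, and minimax rates at a fixed scale (Theorem 3).
- **The Limit of the Embedding**: Convergence to coordinates that depend on a sample only through its class probabilities (Theorem 4).

## 2 RELATED WORK

Earlier work falls into three groups.

The first studies products of kernels. SDM builds on Alternating Diffusion (Lederman & Talmon, 2018). Mendelman & Talmon (2025) compare the unweighted product $\mathbf{PD}$ with its fully labeled counterpart. Arbel et al. (2026) relate the singular values of $\mathbf A^{1-t}\mathbf B^t$ to eigenvectors shared by two fixed matrices. These analyses do not address prediction error as a function of $t$.

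The second studies the interpolation of noisy labels. The closest result to ours concerns the Hilbert kernel estimate,

$$\frac{\sum_jy_j|x-x_j|^{-d}}{\sum_j|x-x_j|^{-d}},$$

which has no smoothing parameter and is consistent for data with a density (Devroye et al., 1998). Under regularity assumptions, its pointwise excess risk is asymptotic to $\operatorname{Var}(y\mid x)/\log n$ (Mitra & Sire, 2021). It extends to a known manifold (Wang & Scott, 2022), but its exponent must equal the dimension (Barzilai et al., 2025). Minimum-norm interpolation with the Laplace kernel is inconsistent in fixed dimension (Rakhlin & Zhai, 2019; Buchholz, 2022). Interpolants with faster rates use parameters that vary with $n$ (Belkin et al., 2019; Haas et al., 2023).

The third predicts by harmonic extension on a graph (Zhu et al., 2003), including with powers of a graph Laplacian at a shrinking scale (Dunlop et al., 2020). Our rule is a harmonic extension for $\log\mathbf D$ at a fixed scale. Its relation to the Hilbert kernel is suggested by the logarithmic Laplacian, whose kernel is $|x-x'|^{-d}$ (Chen & Weth, 2019).

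Our proofs borrow two familiar ideas: bounding kernel spectra by approximation (Belkin, 2018), and estimating leverage scores by peaked test functions (Pauwels et al., 2018).

## 3 BACKGROUND

### 3.1 DIFFUSION MAPS

Let $N=n+1$, and let $(x_i,y_i)_{i=1}^N$ be i.i.d. The test sample is $\overline x=x_N$, and its label is hidden. The law $\pi$ of $x_i$ has no atoms and has bounded support. After translating and rescaling, the support lies in the closed ball $\Omega\subset\mathbb R^d$ of radius $1/2$ about the origin.

Fix any $\epsilon>0$ and $0<\alpha\le2$, and set

$$W(x,x')=\exp(-|x-x'|^\alpha/\epsilon),\qquad \mathbf W_{ij}=W(x_i,x_j).$$

This is the SDM affinity for the metric $|x-x'|^{\alpha/2}$. It is the Gaussian kernel for $\alpha=2$ and the Laplace kernel for $\alpha=1$. The two-step normalization of Coifman & Lafon (2006) gives

$$\mathbf D_{ij}=\frac{\mathbf W_{ij}}{N\omega(x_i)q(x_j)},\qquad q(x)=\frac1N\sum_{j=1}^NW(x,x_j),\qquad\omega(x)=\frac1N\sum_{j=1}^N\frac{W(x,x_j)}{q(x_j)}.\tag{1}$$

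Almost surely the samples are distinct, so $\mathbf W$ is positive definite and the stochastic matrix $\mathbf D$ is diagonalizable with spectrum in $(0,1]$.

### 3.2 SUPERVISED DIFFUSION MAPS

The label kernel $\mathbf P$ is obtained by the same normalization from a label affinity, which we assume is positive semidefinite. The test sample is an isolated node with $\mathbf P_{NN}=1$. Each right eigenpair $(\mu,v)$ of $\mathbf\Gamma(t)=\mathbf P^{1-t}\mathbf D^t$ gives a coordinate $\Psi(\overline x)=\mu v(N)$.

## 4 PROPOSED METHOD

Define

$$\mathbf A_t=\frac{\mathbf I-\mathbf D^t}{t}\quad(0<t\le1),\qquad\mathbf A_0=\lim_{t\to0}\mathbf A_t=-\log\mathbf D,$$

and the prediction rule

$$\widehat f_t(\overline x)=\sum_{j=1}^nw_jy_j,\qquad w_j=-\frac{[\mathbf A_t]_{Nj}}{[\mathbf A_t]_{NN}}.\tag{2}$$

The weights sum to one, but they are not guaranteed to be nonnegative. They are exactly the weights by which SDM places the test sample.

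**Proposition 1.** *Let $0<t<1$ and $\vartheta=[\mathbf D^t]_{NN}$. Every right eigenpair of $\mathbf\Gamma(t)$ satisfies*

$$(\mu-\vartheta)\,v(N)=(1-\vartheta)\sum_{j=1}^nw_jv(j).$$

*At the endpoint $t=0$, the rule interpolates: $\widehat f_0(\overline x)\to y_j$ as $\overline x\to x_j$, for every $j\le n$.*

See Appendix A.2 for the proof.

At $t=1$, Eq. 2 is a weighted Nadaraya–Watson average. We call $\widehat f_0$ the *logarithmic rule*. Ordinary kernel interpolation is Eq. 2 with $\mathbf W^{-1}$ in place of $\mathbf A_t$, so, up to normalization, the logarithmic rule replaces an inverse by a logarithm.

## 5 THEORETICAL JUSTIFICATION

Assume $|y|\le1$ and write $f(x)=\mathbb E[y\mid x]$.

**Definition 1.** *A sequence $t_n\in[0,1]$ is consistent for $\pi$ if $\widehat f_{t_n}(\overline x)-f(\overline x)\to0$ in probability for every such label distribution.*

Applied to class indicators, this implies convergence of the plug-in classifier to the Bayes risk.

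### 5.1 ROUGH AFFINITIES

Let $\rho_k$ be the distance from $\overline x$ to its $k$-th nearest training sample, and define

$$L_k=\log(N/\rho_k^\alpha),\qquad\phi_t(u)=\frac{1-e^{-tu}}t,\qquad\phi_0(u)=u.$$

**Theorem 1.** *Let $\alpha<2$. A sequence $t_n$ is consistent for $\pi$ if and only if $t_n\to0$ and, for every fixed $k$,*

$$\phi_{t_n}(L_k)/\phi_{t_n}(L_1)\to1\quad\text{in probability}.\tag{3}$$

**Corollary 1.** *Let $\alpha<2$. Suppose that the local dimension $\lim_{\rho\to0}\log\pi(B(x,\rho))/\log\rho$ exists in $(0,\infty)$ for $\pi$-almost every $x$. Then $t_n$ is consistent if and only if $t_n\to0$. In particular, the logarithmic rule is consistent for every $\epsilon>0$.*

See Appendix A.3 for the proofs. The corollary covers arbitrary densities on submanifolds of positive dimension, and finite mixtures of these with different dimensions.

We call $\pi$ *regular* if, for some $d_0,c_0,C_0>0$, the open balls centered in its support satisfy $c_0\rho^{d_0}\le\pi(B(x,\rho))\le C_0\rho^{d_0}$ for $0<\rho\le1$.

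**Theorem 2.** *Let $\alpha<2$, let $\pi$ be regular, and let $f$ be Hölder continuous with any positive exponent. For all large $n$,*

$$\mathbb E\big(\widehat f_0(\overline x)-f(\overline x)\big)^2\le\frac C{\log^2n}.$$

*If $\operatorname{Var}(y\mid x)$ is bounded away from zero, the left side is also at least $c/\log^2n$ for some $c>0$.*

See Appendix A.4 for the proof.

### 5.2 THE GAUSSIAN AFFINITY

**Theorem 3.** *Let $\alpha=2$.*

*(a) The conditions*

$$t_n\to0,\qquad t_n\,n^{1/d}\log n\to\infty\tag{4}$$

*imply consistency for every $\pi$. They are also necessary whenever $\pi$ has a nonzero absolutely continuous part.*

*(b) Let $f$ be $\beta$-Hölder with $0<\beta<1$, let $0<t\le1/3$, and put $h=t\log(1/t)$. Then*

$$\mathbb E\min\big\{1,(\widehat f_t(\overline x)-f(\overline x))^2\big\}\le C\Big(h^{2\beta}+\frac1{nh^d}\Big),$$

*where $C$ depends only on $d,\epsilon,\beta$ and the Hölder constant.*

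See Appendix A.5 for the proof.

Thus $t\log(1/t)$ acts as a bandwidth. With $t_n=n^{-1/(2\beta+d)}/\log n$, the rule clipped to $[-1,1]$ attains the minimax rate $n^{-2\beta/(2\beta+d)}$ (Stone, 1982). The threshold in Eq. 4 differs from the one obtained by treating $\mathbf D^t$ as a heat kernel of width $\sqrt{t\epsilon}$, which would require $t\gg n^{-2/d}$.

By a union bound, the sufficiency statements in Theorems 1 and 3 remain valid when $\epsilon$ is selected from a fixed finite grid by any procedure. This includes the heuristic of Mendelman & Talmon (2025).

### 5.3 THE EMBEDDING

Consider $J$ classes with probabilities $p_l>0$. Let $\eta(x)\in\mathbb R^J$ have entries $\eta_l(x)=\mathbb P(y=l\mid x)$, and let $\mathbf M_{ll'}=\mathbb E[\eta_{l'}(x)\mid y=l]$.

Let the columns of $\mathbf Z\in\mathbb R^{N\times(J+1)}$ be the indicators of the training classes and of the test sample. Once all classes are observed, $\mathbf Z^+=(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top$ averages over these groups. Since $\mathbf P_{ij}$ depends only on the groups of $i$ and $j$, we have $\mathbf P=\mathbf Z\mathbf\Lambda\mathbf Z^+$ with $\mathbf\Lambda=\mathbf Z^+\mathbf{PZ}$. Hence, for $t<1$,

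$$\mathbf\Gamma(t)\mathbf Z=\mathbf Z\,\mathbf\Lambda^{1-t}(\mathbf I-t\mathbf B_t),\qquad\mathbf B_t=\mathbf Z^+\mathbf A_t\mathbf Z.\tag{5}$$

The range of $\mathbf\Gamma(t)$ lies in that of $\mathbf Z$, so Eq. 5 determines all eigenvectors with nonzero eigenvalues.

**Theorem 4.** *Suppose that either (a) $\alpha<2$, $\pi$ is regular and $t_n\to0$, with $t_n=0$ allowed, or (b) $\alpha=2$ and Eq. 4 holds. There are deterministic $a_n\to\infty$, equal to $1/t_n$ in case (b), such that*

$$\Big(\mathbf I-\frac{\mathbf B_{t_n}}{a_n}\Big)-\begin{pmatrix}\mathbf M&0\\ \eta(\overline x)^\top&0\end{pmatrix}\to0\quad\text{in probability}.$$

**Corollary 2.** *In either case, take the label affinity $\mathbb 1\{y_i=y_j\}$, so that $\mathbf\Lambda=\mathbf I$. Let $\mathbf Mv^*=\lambda v^*$, with $\lambda\ne0$ simple. Then $\mathbf B_{t_n}$ has an eigenvector $v_n$ such that*

$$v_n-\big(v^*,\ \langle v^*,\eta(\overline x)\rangle/\lambda\big)\to0\quad\text{in probability},$$

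*and $\mathbf Zv_n$ is an eigenvector of $\mathbf\Gamma(t_n)$. If all nonzero eigenvalues of $\mathbf M$ are simple, the limiting test coordinates determine $\eta(\overline x)$ almost surely.*

See Appendix A.6 for the proofs. The eigenvectors of $\mathbf M$ are the optimal label transformations of Breiman & Friedman (1985). Luo (2026) proves a related sufficiency property for a different supervised embedding.

## 6 ILLUSTRATIVE EXAMPLE

Consider a binary version of the SDM toy problem. The data are uniform on a smoothly embedded torus $\mathcal S^1\times\mathcal S^1\times\mathcal S^1$, and $\eta_1$ is a nonconstant function of the first angle with values in $(0,1)$. The nontrivial eigenpair of $\mathbf M$ is

$$\lambda=\frac{\operatorname{Var}\eta_1(x)}{p_1p_2},\qquad v^*=(p_2,-p_1).$$

By Corollary 2, the test entry of the eigenvector approaches $(\eta_1(\overline x)-p_1)/\lambda$. The two nuisance angles and the scale $\epsilon$ both disappear from the limit.

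## 7 CONCLUSION

We showed that the interpolation parameter of SDM can replace a shrinking kernel scale. For rough affinities, its endpoint gives a consistent interpolating rule that needs no tuning. For the Gaussian affinity, it acts as a bandwidth with a sharp consistency window.

The results are asymptotic and assume exact arithmetic, and our constants deteriorate as $\epsilon\to0$. We analyze the eigenvector definition of SDM, rather than its SVD implementation or its semi-supervised variant. For the Gaussian affinity on a lower-dimensional manifold, we prove that Eq. 4 is sufficient but do not determine the exact threshold.

## REFERENCES

- Arbel, Steinerberger & Talmon (2026). Complex interpolation of matrices with an application to multi-manifold learning. arXiv:2604.14118.
- Barzilai, Kornowski & Shamir (2025). Beyond benign overfitting in Nadaraya-Watson interpolators. arXiv:2502.07480.
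- Belkin (2018). Approximation beats concentration? *COLT*.
- Belkin, Rakhlin & Tsybakov (2019). Does data interpolation contradict statistical optimality? *AISTATS*.
- Blumenthal & Getoor (1960). Some theorems on stable processes. *Trans. AMS*.
- Breiman & Friedman (1985). Estimating optimal transformations for multiple regression and correlation. *JASA*.
- Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.
- Chen & Weth (2019). The Dirichlet problem for the logarithmic Laplacian. *Comm. PDE*.
- Coifman & Lafon (2006). Diffusion maps. *ACHA*.
- Devroye, Györfi & Krzyżak (1998). The Hilbert kernel regression estimate. *J. Multivariate Anal.*
- Dunlop, Slepčev, Stuart & Thorpe (2020). Large data and zero noise limits of graph-based semi-supervised learning algorithms. *ACHA*.
- Haas, Holzmüller, von Luxburg & Steinwart (2023). Mind the spikes. arXiv:2305.14077.
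- Lederman & Talmon (2018). Learning the geometry of common latent variables using alternating-diffusion. *ACHA*.
- Luo (2026). Supervised Laplacian embedding. arXiv:2611.39253.
- Mendelman & Talmon (2025). Supervised and semi-supervised diffusion maps with label-driven diffusion. *ICLR*.
- Mitra & Sire (2021). AI without networks. arXiv:2106.03354.
- Pauwels, Bach & Vert (2018). Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*.
- Rakhlin & Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Steinwart, Hush & Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*.
- Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Wang & Scott (2022). Consistent interpolating ensembles via the manifold-Hilbert kernel. arXiv:2205.09342.
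- Zhu, Ghahramani & Lafferty (2003). Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*.

## A THEORETICAL JUSTIFICATION: PROOFS

The positive constants $c,C$ may change between lines. They never depend on $n$ or $t$.

### A.1 SPECTRAL PRELIMINARIES

**Symmetrization.** Put $\kappa=e^{-1/\epsilon}$. On $\Omega$, we have $\kappa\le W\le1$, $\kappa\le q\le1$ and $q\le\omega\le q/\kappa$. The functions $q$, $\omega$ and $W(x_i,\cdot)$ are $\min(\alpha,1)$-Hölder on $\Omega$ with deterministic constants. Define

$$b_i=\sqrt{\omega(x_i)q(x_i)}\in[\kappa,\kappa^{-1/2}],\qquad r_i=\sqrt{\omega(x_i)/q(x_i)}\in[1,\kappa^{-1/2}],$$

and $\mathbf R=\operatorname{diag}(r_i)$. Then $\mathbf S=\mathbf{RDR}^{-1}$ is symmetric, with $\mathbf S_{ij}=\mathbf W_{ij}/(Nb_ib_j)$. Set $\mathbf H=-\log\mathbf S\succeq0$ and $\phi=\phi_t$, so that

$$\mathbf A_t=\mathbf R^{-1}\phi(\mathbf H)\mathbf R.$$

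On $[0,\infty)$, the function $\phi$ is increasing, concave and 1-Lipschitz, and $\frac12\min(u,1/t)\le\phi(u)\le\min(u,1/t)$.

Let $\mathbf e=\mathbf e_N$ be the last standard basis vector. Let $\nu$ be the spectral probability measure of $\mathbf H$ at $\mathbf e$, so that $\int\psi\,d\nu=[\psi(\mathbf H)]_{NN}$. Since $\mathbf S_{NN}<1$, the measure $\nu$ is not concentrated at zero. Define

$$a=[\mathbf A_t]_{NN}=\int\phi\,d\nu>0,\qquad V=\frac{\operatorname{Var}_\nu\phi}{a^2}.$$

**Bias and variance.** Write $\mathbf f=(f(x_i))_{i\le N}$, $\mathbf g=\mathbf{Rf}$ and $\xi_i=y_i-f(x_i)$. Since $\sum_{j\le n}[\phi(\mathbf H)]_{Nj}^2=\operatorname{Var}_\nu\phi$,

$$\widehat f_t(\overline x)-f(\overline x)=-\frac{[\phi(\mathbf H)\mathbf g]_N}{r_Na}+\sum_{j\le n}w_j\xi_j,\qquad\kappa V\le\|w\|^2\le V/\kappa.\tag{6}$$

Given the data points, the $\xi_i$ are independent and centered, with variances at most one.

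The construction of $\mathbf H$ treats all $N$ samples alike. By exchangeability, every deterministic function $\psi$ satisfies

$$\mathbb E[\psi(\mathbf H)\mathbf g]_N^2=\frac1N\mathbb E\|\psi(\mathbf H)\mathbf g\|^2,\qquad\mathbb E\int\psi\,d\nu=\frac1N\mathbb E\operatorname{tr}\psi(\mathbf H).\tag{7}$$

**Test functions.** Let $\Pi_{>s}$ and $\Pi_{\le s}$ be the spectral projections of $\mathbf H$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $W$ on $\mathbb R^d$. For $G\in\mathcal H$ and $z_i=G(x_i)/b_i$, the minimum-norm property of kernel interpolation gives

$$\|\Pi_{>s}z\|^2\le e^{-s}z^\top\mathbf S^{-1}z\le Ne^{-s}\|G\|_{\mathcal H}^2.\tag{8}$$

Suppose that $|G(x_N)|=1$ and $e^s\ge4N\|G\|_{\mathcal H}^2/\kappa$. Then

$$\sqrt\kappa\le|\langle\mathbf e,z\rangle|\le\|\Pi_{\le s}\mathbf e\|\,\|z\|+\sqrt\kappa/2,$$

and therefore

$$\nu([0,s])\ge\frac{\kappa^3}{4\sum_{i\le N}G(x_i)^2}.\tag{9}$$

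We use two standard descriptions of $\mathcal H$.

For $\alpha<2$, the Fourier transform of $W(\cdot,0)$ is continuous, positive, and asymptotic to a positive multiple of $|\zeta|^{-d-\alpha}$ (Blumenthal & Getoor, 1960). Hence $\|G\|_{\mathcal H}^2\le C\int|\widehat G(\zeta)|^2(1+|\zeta|)^{d+\alpha}d\zeta$. Fix a smooth $\chi$ supported in the open unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. Scaling gives

$$\|\chi((\cdot-x)/\rho)\|_{\mathcal H}^2\le C\rho^{-\alpha},\qquad0<\rho\le1.\tag{10}$$

For $\alpha=2$, the functions $x^\gamma e^{-|x|^2/\epsilon}$, indexed by multi-indices $\gamma$, are orthogonal with squared norms $\gamma!(\epsilon/2)^{|\gamma|}$ (Steinwart et al., 2006). Let $p$ be a polynomial of degree at most $m$ in each variable, where $m\ge2$. Expanding in Chebyshev polynomials bounds its coefficients by $C^m\sup_{[-1,1]^d}|p|$. Thus

$$\|p\,e^{-|\cdot|^2/\epsilon}\|_{\mathcal H}^2\le e^{Cm\log m}\sup_{[-1,1]^d}|p|^2.\tag{11}$$

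**Lemma 1.** *Let $T(s)=\sup_nN^{-1}\mathbb E\|\Pi_{>s}\mathbf g\|^2$. Then $T\le1/\kappa$, and $T(s)\to0$ as $s\to\infty$. If $f$ is $\beta$-Hölder with $0<\beta\le1$, then, for $s>0$,*

$$T(s)\le Ce^{-cs}\quad(\alpha<2),\qquad T(s)\le C\Big(\frac{\log(s+3)}s\Big)^{2\beta}\quad(\alpha=2).$$

***Proof.*** The first bound follows from $|\mathbf g_i|\le\kappa^{-1/2}$.

Suppose that $f$ is Hölder. Extend $F=\omega f$ from the support of $\pi$ to a function supported in $[-1,1]^d$, with $\min(\alpha,\beta)$-Hölder norm at most $C$. Since $\mathbf g_i=F(x_i)/b_i$, Eq. 8 gives, for every $G\in\mathcal H$,

$$N^{-1}\|\Pi_{>s}\mathbf g\|^2\le2\kappa^{-2}\sup_\Omega|F-G|^2+2e^{-s}\|G\|_{\mathcal H}^2.$$

For $\alpha<2$, let $G$ be the convolution of $F$ with $\chi(\cdot/\rho)$, normalized to have integral one. The approximation error is at most $C\rho^{\min(\alpha,\beta)}$. By Eq. 10 and translation invariance, $\|G\|_{\mathcal H}^2\le C\rho^{-2d-\alpha}$. Take $\rho=e^{-s/(4d+2\alpha)}$.

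For $\alpha=2$, Jackson's theorem gives a polynomial $p$ of degree at most $m$ in each variable that is within $Cm^{-\beta}$ of $Fe^{|\cdot|^2/\epsilon}$ on $[-1,1]^d$. Take $G=pe^{-|\cdot|^2/\epsilon}$ and $m=\lfloor cs/\log s\rfloor$. For small $c$ and large $s$, Eq. 11 gives $\|G\|_{\mathcal H}^2\le Ce^{s/2}$. Bounded $s$ is covered by $T\le1/\kappa$.

For general $f$, approximate it in $L^2(\pi)$ by a Lipschitz function $f'$ with $|f'|\le1$, and use $T_f\le2T_{f'}+2\kappa^{-1}\|f-f'\|_{L^2(\pi)}^2$. $\square$

Next, suppose that $0\le a_1<a_2$, and that both $\{\phi\le a_1\}$ and $\{\phi\ge a_2\}$ have $\nu$-mass at least $p_*$. Comparing $a$ with $(a_1+a_2)/2$ and using the set on the opposite side gives

$$V\ge p_*\Big(\frac{a_2-a_1}{a_2+a_1}\Big)^2.\tag{12}$$

**Lemma 2.** *If $t_n$ is consistent, then $V\to0$ in probability and $t_n\to0$.*

***Proof.*** Take the labels to be uniform signs independent of the data. By the Paley–Zygmund inequality, $|\sum_jw_jy_j|^2\ge\|w\|^2/2$ with conditional probability at least $1/12$. Consistency and Eq. 6 therefore force $V\to0$.

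Now suppose that $t_n\ge t_*>0$ along a subsequence. Partition $\Omega$ into finitely many cells of diameter at most $\delta$. Since $\pi$ has no atoms, there is a function $f:\Omega\to\{-1,1\}$ with zero integral on each cell. Let $y=f(x)$.

The functions $W(x_i,\cdot)/(\omega(x_i)q(\cdot))$ are uniformly bounded and uniformly Hölder. Hence

$$\max_i|[\mathbf{Df}]_i|\le C\delta^{\min(\alpha,1)}+C\sum_{\text{cells }E}\Big|\frac1N\sum_{x_j\in E}f(x_j)\Big|,$$

and the last sum tends to zero in $L^2$.

We have $\mathbf{Sg}=\mathbf{RDf}$, and Hölder's inequality gives $\|\mathbf S^{t_n}\mathbf g\|\le\|\mathbf S^{t_*}\mathbf g\|\le\|\mathbf g\|^{1-t_*}\|\mathbf{Sg}\|^{t_*}$. By Eq. 7 and Jensen's inequality, a small enough $\delta$ ensures $\limsup\mathbb E[\mathbf D^{t_n}\mathbf f]_N^2\le1/16$.

Jensen's inequality also gives $\vartheta\le(\mathbf S_{NN})^{t_*}\le(\kappa^2N)^{-t_*}\to0$. Thus

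$$\widehat f_{t_n}(\overline x)=\frac{[\mathbf D^{t_n}\mathbf f]_N-\vartheta f(\overline x)}{1-\vartheta}$$

eventually has absolute value at most $3/4$ with probability at least $1/2$. Since $|f|=1$, the sequence is inconsistent. $\square$

### A.2 PROOF OF PROPOSITION 1

The last row of $\mathbf P^{1-t}$ is $\mathbf e^\top$, so $\mathbf\Gamma(t)$ and $\mathbf D^t$ have the same last row. The first claim follows from $[\mathbf D^t]_{Nj}=(1-\vartheta)w_j$ for $j\le n$.

As $\overline x\to x_j$, the matrix $\mathbf S$ converges to a matrix of rank $n$ whose kernel is spanned by $\mathbf e-\mathbf e_j$. Also, $r_N/r_j\to1$. If $\lambda_{\min}$ is the smallest eigenvalue of $\mathbf S$, it follows that

$$\frac{\mathbf A_0}{\log(1/\lambda_{\min})}\to\tfrac12(\mathbf e-\mathbf e_j)(\mathbf e-\mathbf e_j)^\top.$$

Thus $w_j\to1$, and all other weights tend to zero. $\square$

### A.3 PROOFS OF THEOREM 1 AND COROLLARY 1

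The main step locates $\nu$ using nearest-neighbor distances. Note that $L_1\ge L_2\ge\dots\ge\log N$.

**Lemma 3.** *Let $\alpha<2$. There are constants $c,C,C_1$, depending only on $d,\alpha,\epsilon$, such that, for all $s\ge0$ and $1\le k\le n$,*

1. $\nu(u>s)\le Ce^{L_1-s}$,
2. $\nu(u\le s)\le C(1/k+e^{s-L_k})$,
3. $\nu(u>L_1-C_1)\ge c$,
4. $\nu(u\le L_k+C_1)\ge c/k$.

***Proof.*** Let $G_k=\chi((\cdot-x_N)/\rho_k)$. It equals one at $x_N$ and is nonzero at no more than $k$ of the $N$ samples. By Eq. 10, $N\|G_k\|_{\mathcal H}^2\le Ce^{L_k}$. Part 1 is Eq. 8 for $G_1$, for which $z=\mathbf e/b_N$. Part 4 is Eq. 9 for $G_k$.

Let $\mathcal N$ index $k$ nearest training samples, and set

$$z'=\frac1k\sum_{j\in\mathcal N}b_j\mathbf e_j,\qquad z=b_N\mathbf e-z'.$$

Then $\|z'\|^2\le1/(\kappa k)$. By convexity,

$$Nz^\top\mathbf Sz=\Big\|\frac1k\sum_{j\in\mathcal N}\big(W(x_N,\cdot)-W(x_j,\cdot)\big)\Big\|_{\mathcal H}^2\le\max_{j\in\mathcal N}2(1-\mathbf W_{Nj})\le\frac{2\rho_k^\alpha}\epsilon.$$

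Hence $\|\Pi_{\le s}z\|^2\le(2/\epsilon)e^{s-L_k}$ for every real $s$. Part 2 follows from $b_N\|\Pi_{\le s}\mathbf e\|\le\|\Pi_{\le s}z\|+\|z'\|$.

For Part 3, take $k=1$ and $s=L_1-C_1$, with $C_1$ large enough that $\|\Pi_{\le s}z\|\le\kappa/2$. Then $\kappa\le\langle\mathbf e,z\rangle\le\|\Pi_{>s}\mathbf e\|\sqrt{2/\kappa}+\kappa/2$. $\square$

***Proof*** *of Theorem 1.* By Lemma 2, we may assume $t_n\to0$ in both directions. Put $\Phi=\phi(L_1)$, and note that $\Phi\ge\phi(\log N)\to\infty$.

*Sufficiency: the variance.* Split the spectrum at $L_k-\log k$ and at $L_1$. Parts 1 and 2 of Lemma 3 and the Lipschitz property of $\phi$ give

$$\int\Big(\frac\phi\Phi-1\Big)^2d\nu\le\frac Ck+\Big(1-\frac{\phi(L_k)}\Phi+\frac{\log k}\Phi\Big)^2+\frac C{\Phi^2}.$$

Let $n\to\infty$ and then $k\to\infty$. By Eq. 3, the left side tends to zero in probability. Thus $a/\Phi\to1$ and $V\to0$, so the noise term in Eq. 6 tends to zero in probability.

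*Sufficiency: the bias.* It remains to prove that $[\phi(\mathbf H)\mathbf g]_N/\Phi\to0$ in probability. Since $\Phi$ is random, we use a deterministic dyadic decomposition. Fix $s>0$. For $j\in\mathbb Z$, define

$$\psi_j(u)=2^{-j}\phi(u)\,\mathbb 1\{u>s,\ 2^{j-1}<\phi(u)\le2^j\},\qquad\zeta_j=[\psi_j(\mathbf H)\mathbf g]_N.$$

Since $\sum_j\psi_j^2\le\mathbb 1\{u>s\}$, Eq. 7 gives $\mathbb E\sum_j\zeta_j^2\le T(s)$.

Let $j_*$ be the least integer with $2^{j_*}\ge\phi(3L_1)$. Concavity gives $2^{j_*}\le6\Phi$. We split $[\phi(\mathbf H)\mathbf g]_N$ into three parts.

- The part from $u\le s$ has second moment at most $s^2/\kappa$, by Eq. 7.
- The part $\sum_{j\le j_*}2^j\zeta_j$ has absolute value at most $12\Phi(\sum_j\zeta_j^2)^{1/2}$.
- The remaining part involves only $u>3L_1$. By Cauchy–Schwarz and Part 1 of Lemma 3, its square is at most

$$\|\mathbf g\|^2\int_{u>3L_1}u^2d\nu\le CN(1+L_1)^2e^{-2L_1}\le C.$$

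After division by $\Phi$, the first and third parts tend to zero in probability, and the second has second moment at most $144T(s)$. Letting $s\to\infty$ and applying Lemma 1 proves consistency.

*Necessity.* If Eq. 3 fails, there are $k$ and $\delta>0$ such that, along a subsequence, $\phi(L_k)\le(1-\delta)\Phi$ with probability at least $\delta$. On this event, for large $n$, Parts 3 and 4 of Lemma 3 give

$$\nu\big(\phi\ge(1-\delta/4)\Phi\big)\ge c,\qquad\nu\big(\phi\le(1-3\delta/4)\Phi\big)\ge c/k.$$

By Eq. 12, $V\ge c\delta^2/(16k)$ on this event. Lemma 2 rules out consistency. $\square$

***Proof*** *of Corollary 1.* Condition on $\overline x=x$, where the local dimension is $d_x$. For small $\delta>0$, the number of training samples within distance $n^{-1/d_x-\delta}$ is binomial with mean tending to zero. The mean of the number within $n^{-1/d_x+\delta}$ tends to infinity. Hence $L_k/\log N\to1+\alpha/d_x$ in probability for every fixed $k$. Concavity gives $L_k/L_1\le\phi(L_k)/\phi(L_1)\le1$. Integrating over $x$ proves Eq. 3. $\square$

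### A.4 PROOF OF THEOREM 2

**Lemma 4.** *Let $\alpha<2$, let $\pi$ be regular, and set $\ell_n=(1+\alpha/d_0)\log N$. For $n\ge2$ and $v\ge0$,*

$$\mathbb E\,\nu(|u-\ell_n|>v)\le Ce^{-cv}.$$

***Proof.*** We have $\ell_n-L_k=(\alpha/d_0)\log(N\rho_k^{d_0})$. A union bound gives

$$\mathbb P(L_1>\ell_n+v/2)\le C_0e^{-d_0v/(2\alpha)}.\tag{13}$$

Together with Part 1 of Lemma 3, this bounds the upper tail.

For the lower tail, we may assume $v\le\ell_n$. Put $\theta=\exp(v/(2+2\alpha/d_0))\le\sqrt N$ and $k=\lfloor\theta\rfloor$. By exchangeability, a fresh sample is strictly closer to $\overline x$ than the $k$-th training neighbor with probability at most $k/N$. Therefore

$$c_0\,\mathbb E\rho_k^{d_0}\le\mathbb E\,\pi(B(\overline x,\rho_k))\le k/N.$$

So $N\rho_k^{d_0}\le\theta^2$ outside an event of probability at most $C/\theta$. When this inequality holds, Part 2 of Lemma 3 gives

$$\nu(u\le\ell_n-v)\le C\big(1/k+e^{-v}\theta^{2\alpha/d_0}\big)\le C/\theta.\qquad\square$$

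***Proof*** *of Theorem 2.* Here $\phi(u)=u$, and Jensen's inequality gives $a\ge-\log(\mathbf S_{NN})\ge\log(\kappa^2N)$. By Eq. 7 and Lemmas 1 and 4,

$$\mathbb E[\mathbf{Hg}]_N^2\le\int_0^\infty2sT(s)\,ds\le C,\qquad\mathbb E\operatorname{Var}_\nu u\le\mathbb E\int(u-\ell_n)^2d\nu\le C.$$

Substituting into Eq. 6 proves the upper bound.

For the lower bound, fix $\delta\in(0,1)$ with $\alpha\log(1/\delta)\ge2C_1+1$, and put $\rho=n^{-1/d_0}$. Consider the event that one training sample lies in $B(\overline x,\delta\rho)$ and no other lies in $B(\overline x,\rho)$. For large $n$, its probability is at least $c_0\delta^{d_0}(1-C_0/n)^{n-1}\ge c$.

On this event, $L_2+C_1\le L_1-C_1-1$. Parts 3 and 4 of Lemma 3 and Eq. 12 then give $V\ge c/L_1^2$. By Eq. 13, $L_1\le2\ell_n$ with probability tending to one. Hence $\mathbb EV\ge c/\log^2n$. By Eq. 6, the risk is at least $\kappa\,\mathbb EV\cdot\inf_x\operatorname{Var}(y\mid x)$. $\square$

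### A.5 PROOF OF THEOREM 3

**Counting eigenvalues.** Expand

$$W(x,x')=e^{-|x|^2/\epsilon}e^{-|x'|^2/\epsilon}\sum_{l\ge0}\frac{(2\langle x,x'\rangle/\epsilon)^l}{l!}.$$

The terms with $l<m$ form a kernel of rank at most $m^d$, and the remainder is at most $Cm^{-m/2}$ in absolute value on $\Omega^2$. Thus $\mathbf S$ is within $Cm^{-m/2}$, in operator norm, of a matrix of rank at most $m^d$.

For $s\ge3$ and $m=\lceil C's/\log s\rceil$ with $C'$ large, this error is smaller than $e^{-s}$. So $\mathbf H$ has at most $m^d$ eigenvalues in $[0,s]$, and Eq. 7 gives

$$\mathbb E\,\nu([0,s])\le\frac CN\Big(\frac s{\log s}\Big)^d,\qquad s\ge3.\tag{14}$$

**Upper bounds.** For $0<t\le1/3$ and $h=t\log(1/t)$, Eq. 14 and monotonicity give

$$\mathbb E\vartheta=\int_0^\infty e^{-v}\,\mathbb E\,\nu([0,v/t])\,dv\le\frac C{Nh^d}\int_0^\infty e^{-v}\max(1,v)^d\,dv\le\frac C{nh^d}.\tag{15}$$

The error can be written as

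$$\widehat f_t(\overline x)-f(\overline x)=\frac{[(\mathbf D^t-\mathbf I)\mathbf f]_N+\sum_{j\le n}[\mathbf D^t]_{Nj}\xi_j}{1-\vartheta}.$$

The denominator is below $1/2$ with probability at most $2\mathbb E\vartheta$. The noise term has second moment at most $\kappa^{-1}\mathbb E\int e^{-2tu}d\nu\le\mathbb E\vartheta/\kappa$. For the bias term, we use Eq. 7 and the inequality $(1-e^{-tu})^2\le\int_0^12v\,\mathbb 1\{u>v/t\}\,dv$. Altogether,

$$\mathbb E\min\big\{1,(\widehat f_t(\overline x)-f(\overline x))^2\big\}\le\frac C{nh^d}+8\int_0^1vT(v/t)\,dv.\tag{16}$$

If $f$ is $\beta$-Hölder, Lemma 1 gives $T(v/t)\le C(h/v)^{2\beta}$ for $v\le1$. Since $\beta<1$, the integral is at most $Ch^{2\beta}$. This proves (b).

Put $\tau_n=n^{1/d}\log n$. The function $h(t)$ increases on $(0,1/3]$, and $n^{1/d}h(K/\tau_n)\to K/d$ for every fixed $K>0$. So Eq. 4 implies $nh(t_n)^d\to\infty$. For any $f$, the integral in Eq. 16 tends to zero by Lemma 1 and dominated convergence. This proves sufficiency in (a).

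**Necessity.** Lemma 2 gives $t_n\to0$. Suppose that $t_n\tau_n\le K$ along a subsequence. Choose a set $E$ with $p_0=\pi(E)>0$ on which $\pi$ is bounded by a constant multiple of Lebesgue measure. We show that $\nu$ has mass at two separated scales.

By Eq. 14 and Markov's inequality, there is a fixed $\theta\in(0,1/K]$ such that, for large $n$,

$$\mathbb P\big(\nu(u>\theta\tau_n)<1/2\big)\le p_0/4.\tag{17}$$

For odd $m$, the function

$$\psi_m(z)=\frac{2\sin(m\arcsin(z/2))}{mz}$$

is a polynomial of degree $m-1$. It satisfies $\psi_m(0)=1$ and $|\psi_m(z)|\le\min\{1,2/(m|z|)\}$ on $[-2,2]$, so $\int_{-2}^2\psi_m^2\le8/m$. Take odd $m\sim\delta n^{1/d}$ and define

$$G(x)=e^{(|x_N|^2-|x|^2)/\epsilon}\prod_{l=1}^d\psi_m\big(x^{(l)}-x_N^{(l)}\big).$$

Then $G(x_N)=1$. By Eq. 11, for a small fixed $\delta>0$ and all large $n$,

$$\log(4N\|G\|_{\mathcal H}^2/\kappa)\le\theta\tau_n/4.$$

Integrating first over $x_N\in E$ gives

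$$\mathbb E\Big[\mathbb 1\{x_N\in E\}\sum_{i\le N}G(x_i)^2\Big]\le1+Cn(8/m)^d\le C_2.$$

Apply Markov's inequality, Eq. 9 and Eq. 17. With probability at least $p_0/2$, both

$$\nu(u\le\theta\tau_n/4)\ge\frac{\kappa^3p_0}{16C_2}\qquad\text{and}\qquad\nu(u>\theta\tau_n)\ge\frac12$$

hold. Since $t_n\theta\tau_n\le1$, we have $\phi(\theta\tau_n)\ge\theta\tau_n/2$, whereas $\phi(\theta\tau_n/4)\le\theta\tau_n/4$. By Eq. 12, $V\ge c$ on this event, and Lemma 2 rules out consistency. $\square$

### A.6 PROOFS OF THEOREM 4 AND COROLLARY 2

***Proof*** *of Theorem 4.* Set $a_n=\phi(\ell_n)$ in case (a) and $a_n=1/t_n$ in case (b). In both cases, $a_n\to\infty$. Let $\mathbf Q=\mathbf I-\mathbf A_{t_n}/a_n$, so that $\mathbf I-\mathbf B_{t_n}/a_n=\mathbf Z^+\mathbf{QZ}$.

First,

$$\mathbb E\|\mathbf{Qe}\|^2+\mathbb E\|\mathbf Q^\top\mathbf e\|^2\le\frac2\kappa\,\mathbb E\int(1-\phi/a_n)^2d\nu\to0.\tag{18}$$

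Indeed, the last expectation is at most $C/a_n^2$ in case (a), by Lemma 4. In case (b), it is at most $\mathbb E\vartheta$, which tends to zero by Eq. 15.

Second, for every $f$ with $|f|\le1$,

$$\mathbb E\big([\mathbf{Qf}]_N-f(x_N)\big)^2\le a_n^{-2}\,\mathbb E[\phi(\mathbf H)\mathbf g]_N^2\to0.\tag{19}$$

To see this, fix $K\ge1$ and write $\phi=\min(\phi,Ka_n)+(\phi-Ka_n)_+$. By Eq. 7, the first term contributes a second moment of at most $s^2/\kappa+K^2a_n^2T(s)$ for every $s$. This is $o(a_n^2)$ by Lemma 1.

The second term vanishes in case (b). In case (a), concavity and the Lipschitz property bound it by $(u-K\ell_n)_+$. By Cauchy–Schwarz and Lemma 4, it contributes a second moment of at most

$$\frac N\kappa\,\mathbb E\int(u-K\ell_n)_+^2\,d\nu\le CNe^{-c(K-1)\ell_n},$$

which tends to zero when $K$ is large enough. This proves Eq. 19.

Now fix a class $l$. Let $\mathbf y$ have entries $\mathbb 1\{y_i=l\}$ for all $i\le N$, including the hidden label, and take $f=\eta_l$. Conditional independence gives $\mathbb E[\mathbf Q(\mathbf y-\mathbf f)]_N^2\le\mathbb E\|\mathbf Q^\top\mathbf e\|^2$. By Eqs. 18 and 19 and exchangeability,

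$$\frac1N\mathbb E\|\mathbf{Qy}-\mathbf f\|^2=\mathbb E\big([\mathbf{Qy}]_N-\eta_l(\overline x)\big)^2\to0.$$

The $l$-th column of $\mathbf Z$ is $\mathbf y$ or $\mathbf y-\mathbf e$. By Eq. 18, both quantities still tend to zero when $\mathbf y$ is replaced by that column.

The last entry of the $l$-th column of $\mathbf{QZ}$ therefore approaches $\eta_l(\overline x)$. By Cauchy–Schwarz and the law of large numbers, the average of that column over training class $l'$ converges to $\mathbf M_{l'l}$. Finally, the last column of $\mathbf{QZ}$ is $\mathbf{Qe}$, which tends to zero by Eq. 18. $\square$

***Proof*** *of Corollary 2.* The block matrix in Theorem 4 has the simple eigenvalue $\lambda$, with eigenvector $(v^*,\langle v^*,\eta(\overline x)\rangle/\lambda)$. Simple eigenpairs depend continuously on the matrix, uniformly as $\eta(\overline x)$ ranges over the compact probability simplex. This gives $v_n$, and Eq. 5 shows that $\mathbf Zv_n$ is an eigenvector of $\mathbf\Gamma(t_n)$.

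The matrix $\mathbf M=\operatorname{diag}(p_l)^{-1}\mathbb E[\eta\eta^\top]$ is similar to a symmetric matrix, so its eigenvectors form a basis. If $\mathbf Mv=0$, then $\mathbb E\langle v,\eta\rangle^2=0$. Thus the inner products of $\eta(\overline x)$ with the remaining eigenvectors determine it almost surely. $\square$
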